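\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Uncoded Storage Is Optimal among Linear and Black-Box Schemes for Decentralized Elastic Computing of High-Degree Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elastic computing lets virtual machines (VMs) leave and join between the steps of a computation. In the decentralized scheme of Huang et al., every VM copies a random fraction $p$ of $K$ datasets, so $N$ available VMs miss a fraction $(1-p)^N$ of them. Coded storage can avoid this loss for linear tasks. We ask whether it can reduce the loss or the computation time for nonlinear tasks.

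We study sums of evaluations of a degree-$d$ polynomial over a finite field of characteristic greater than $d$, with i.i.d.\ storage maps and $K\to\infty$. We consider two classes of schemes. The first allows any linear storage and any interactive protocol of $o(K)$ bits. The second allows any nonlinear storage, provided that the polynomial is evaluated as a black box and that the dataset size dominates $K$, the number of evaluations and the communication.

Let $\rho=pN/(1-p)$. For $d\ge\min\{N+1,3\rho+13\}$, we determine the optimal tradeoff between loss and computation time in both classes, for all computation speeds. Random uncoded storage attains it exactly. The condition $d\ge3\rho+13$ is tight up to the factor $3$ and the additive constant: if $1/p$ is an integer and $d<\rho$, Lagrange coding makes the loss vanish as the field grows.
\end{abstract}

\section{Introduction}

Low-priority cloud machines are cheap, but the set of available VMs changes during a computation. Coded storage elastic computing~\cite{yang,woolsey} handles these changes for linear tasks by storing an erasure-coded version of the data. Uncoded storage elastic computing~\cite{ji} stores raw data in order to support more general tasks.

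Huang, You, Wan, Qiu and Ji~\cite{huang} removed the requirement that the VMs be known when the data is placed. In their Decentralized Uncoded Storage Elastic Computing (DUSEC) system, each VM independently stores a random fraction $p$ of the datasets, as in decentralized coded caching~\cite{mn}. They found the optimal computation time for this storage assignment under heterogeneous speeds. Datasets stored by no available VM are left out of the result.

This leaves open whether the storage assignment itself is the right one. The VMs together store $pN$ times the data and still lose part of it. For a linear task, independently drawn coded storage loses almost nothing once $pN>1$. For a nonlinear task, one could hope for a smaller gain from a few parities, a sparse code, a nonlinear encoder, or interaction between the VMs. We prove that, within two broad classes of schemes, there is no gain at all once the degree exceeds about three times the storage overhead.

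The classes are defined in Section~\ref{sec:model}. \emph{Linear schemes} have linear storage, unrestricted local computation and $o(K)$ bits of interactive communication. \emph{Black-box schemes} have unrestricted storage of large datasets and access the task only by evaluating it. With $\rho=pN/(1-p)$, field characteristic greater than $d$, and $K\to\infty$, our contributions for both classes are as follows.
\begin{enumerate}
\item For $d\ge\min\{N+1,3\rho+13\}$, we find the minimum loss for every deadline and speed vector (Theorem~\ref{thm:main}). The loss $(1-p)^N$ of DUSEC is optimal, and the computation time of~\cite{huang} is the shortest at which this loss can be reached.
\item We show that a degree condition of this order is necessary (Theorem~\ref{thm:degree}). When $1/p$ is an integer and there is no deadline, the loss vanishes over large fields if $d<\rho$, and stays bounded away from zero if $d\ge\rho+1$.
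\item We find the minimum loss without a deadline when a prescribed partial sum must survive $\sigma$ stragglers and $d\ge N-\sigma+1$ (Theorem~\ref{thm:straggler}).
\end{enumerate}
We do not determine the exact loss for degrees between $\rho$ and the threshold in the first item.

The closest earlier result is the converse for Lagrange coded computing~\cite{lcc}. It shows that Lagrange coding or, at high degree, repetition has the optimal recovery threshold for multilinear functions among linear encodings. There the storage is centralized, each worker stores one coded dataset, and every evaluation must be recovered. Here we must identify a loss that is exponentially small in $pN$. Black-box evaluation is studied in~\cite{rrg}, and Blackwell and Wootters~\cite{bw} bound the bandwidth needed to compute one product on Reed--Solomon coded data. For uncoded caching, the optimality of uniform decentralized placement follows from convexity~\cite{yma}.

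Our proof starts from the partition obstruction known in multiplicative secret sharing~\cite{biw}. A dataset can enter the sum only if, in every partition of the VMs into $d-1$ groups, some group can reconstruct it. For linear schemes we establish this with the Cauchy--Schwarz method of Babai, Nisan and Szegedy~\cite{bns}, after revealing a small random set of datasets as in~\cite{montanari}. A fixed partition then gives a loss of about $(1-pN/d)^d$ for small $p$. This is exponentially smaller than $e^{-pN}$ when $d$ is a constant multiple of $pN$. The main new step closes the gap. We charge each dataset for the storage it uses, and choose its partition after seeing the storage (Lemmas~\ref{lem:cost} and~\ref{lem:partition}).

\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$, $x_+=\max\{x,0\}$ and $D_{\Ac}=(D_i)_{i\in\Ac}$. Entropies are in base $q$. The difference operator is $\Delta_vF(x)=F(x+v)-F(x)$.

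\section{Problem Formulation}\label{sec:model}

The data is $D=(D_1,\ldots,D_K)$ with $D_i\in\F_q^B$. At each time step the server wants $\sum_i f(D_i)$, where $f:\F_q^B\to\F_q$ is a polynomial of degree at most $d$ that is unknown when the data is stored. The characteristic of $\F_q$ is greater than $d$. As in~\cite{huang}, we study one time step with $N$ available VMs and let $K\to\infty$. The dataset size $B$ may depend on $K$. The parameters $N,q,d$, the storage fraction, the speeds and the deadline are fixed.

\subsection{Decentralized Storage and Heterogeneous Computation Speeds}

Fix $p\in(0,1)$, and put $M=\lfloor pK\rfloor$ and $\rho=pN/(1-p)$. VM $n$ draws a map $\phi_n:\F_q^{KB}\to\F_q^{MB}$ and stores $Z_n=\phi_n(D)$. The maps are i.i.d.\ with a distribution chosen by the designer. Write $\Phi=(\phi_1,\ldots,\phi_N)$.

The speeds are $0<s[1]\le\cdots\le s[N]$. Within a deadline $T$, VM $n$ can read at most $Ts[n]KB$ stored symbols. For uncoded storage, this is the computation time of~\cite{huang}.

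\subsection{Computation under Decentralized Storage}

Knowing $\Phi$, the speeds and $T$, but not $D$ or $f$, the server chooses a set $\Ic\subseteq[K]$, the positions that each VM reads, and a deterministic protocol. In the protocol, the VMs and the server broadcast at most $\Gamma$ bits in total, over any number of rounds. A VM sees the data only through the symbols it reads and the transcript. The server sees the data only through the transcript. For every $D$ and $f$, the server must output
\begin{equation}
y=\sum_{i\in\Ic}f(D_i).
\end{equation}

{\bf Loss.} The loss is $1-\E|\Ic|/K$, where the expectation is over $\Phi$.

{\bf Linear Schemes.} Every $\phi_n$ is $\F_q$-linear, and $\Gamma=o(K)$. The maps may mix all $KB$ symbols. Everyone knows $f$, and local computation and decoding are unrestricted.

{\bf Black-Box Schemes.} The maps $\phi_n$ are arbitrary. The only access to $f$ is that the VMs may evaluate it at adaptively chosen points, at most $Q$ times in total. We assume $K+Q+\Gamma=o(B)$.

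For either class, $\eps^\star(T)$ is the infimum, over sequences of schemes in that class, of the limit inferior of the loss. We write $\eps^\star(\infty)$ when there is no deadline.

Some restriction on the schemes is necessary. If $B$ is fixed, a VM could store $\sum_i m(D_i)$ for each of the finitely many monomials $m$ of degree at most $d$, and then compute the full sum from the coefficients of $f$. We make no claim about schemes that combine nonlinear storage with such access to $f$.

\section{Main Results}

\begin{theorem}[Optimal Loss--Time Tradeoff]\label{thm:main}
Suppose that $d\ge\min\{N+1,\,3\rho+13\}$. For linear schemes and for black-box schemes,
\begin{equation}\label{eq:main}
\eps^\star(T)=\max_{0\le m\le N}\Big\{(1-p)^{N-m}-T\sum_{n=1}^m s[n]\Big\}.
\end{equation}
Uniformly random uncoded storage achieves this value. In particular, the minimum loss is $(1-p)^N$, and it is attainable if and only if
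\begin{equation}\label{eq:time}
T\ge\max_{m\in[N]}\frac{(1-p)^{N-m}-(1-p)^N}{\sum_{n=1}^m s[n]}.
\end{equation}
\end{theorem}

The right side of~\eqref{eq:time} is the computation time found in~\cite{huang} for one storage assignment. The converse also applies to every larger family of tasks, such as arbitrary component functions that differ between datasets. The uncoded scheme handles these tasks unchanged.

\begin{theorem}[Lower Degrees]\label{thm:degree}
For both classes and every $d\ge2$,
\begin{equation}\label{eq:alld}
\eps^\star(\infty)\ge\Big(1-p\Big\lceil\frac{N}{d-1}\Big\rceil\Big)_+^{d-1}.
\end{equation}
If $k=\lceil1/p\rceil\le q$ and $d(k-1)<N$, then $\eps^\star(\infty)\le\binom N2/q$.
\end{theorem}

When $1/p$ is an integer, the bound~\eqref{eq:alld} is positive for $d\ge\rho+1$, and the condition $d(k-1)<N$ reads $d<\rho$. Thus~\eqref{eq:main} fails for $d<\rho$ when $q$ and $T$ are large.

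\begin{example}
In the example of~\cite{huang}, $N=4$, $p=1/2$ and the speeds are $(1,2,5,5)$. For $d\ge5$,
\[
\eps^\star(T)=\max\{\tfrac1{16},\ \tfrac18-T,\ \tfrac14-3T,\ \tfrac12-8T,\ 1-13T\}.
\]
This reaches $1/16$ at $T=15/208\approx0.0721$.

For a larger system, take $N=1000$ and $p=1/200$. Over large fields, coding removes almost all of the loss for $d\le5$. For $d\ge29$, no scheme in either class improves on the uncoded loss of about $0.67\%$.
\hfill$\square$
\end{example}

\subsection{Achievability Proof of Theorem~\ref{thm:main}}

Each VM stores a uniformly random set of $M$ datasets. The server assigns as many datasets as possible, each to one VM that stores it, with at most $\lfloor Ts[n]K\rfloor$ going to VM $n$. Each VM sends the sum of its evaluations. This scheme belongs to both classes.

Let $L(\Vc)$ be the number of datasets stored by no VM outside $\Vc$. By the max-flow min-cut theorem, the number of unassigned datasets is
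\[
\max_{\Vc\subseteq[N]}\Big\{L(\Vc)-\sum_{n\in\Vc}\lfloor Ts[n]K\rfloor\Big\}.
\]
The variance of $L(\Vc)$ is $O(K)$, so $L(\Vc)/K\to(1-p)^{N-|\Vc|}$ in mean. Among sets of size $m$, the limit of the normalized expression is largest for the $m$ slowest VMs. This gives~\eqref{eq:main}.

\subsection{Converse Proof of Theorem~\ref{thm:main}}

Fix $\delta\in(0,1)$. Let $\omega=(i,D,\Jc)$ consist of a uniform index $i\in[K]$, uniform data $D$, and a uniform set $\Jc\subseteq[K]$ of size $\lceil\delta K\rceil$. These are independent of each other and of $\Phi$.

Consider a finite family $\Gc$ of fixed maps, and let $Z_{\Gc}$ be their values at $D$. We say that $\Gc$ \emph{knows} $\omega$ in the following cases.
\begin{itemize}
\item For linear schemes: the $i$-th dataset is a function of $(Z_{\Gc},D_{\Jc})$.
\item For black-box schemes: for some subfamily $\Gc'\subseteq\Gc$, the realized value of $D_i$ has conditional probability at least $q^{-\delta B}$ given the realized value of $Z_{\Gc'}$.
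\end{itemize}
For fixed $\omega$, knowing is a \emph{monotone property}: it depends only on the maps in the family, and it is preserved when maps are added. For i.i.d.\ storage maps, define
\begin{align}
a(\omega)&=\Pr[\phi_1\text{ knows }\omega],\nonumber\\
c_t(\omega)&=a(\omega)+\frac1t\Pr[\{\phi_1,\ldots,\phi_t\}\text{ knows }\omega\text{ but no single member does}].\label{eq:cost}
\end{align}
The first lemma shows that $c_t$ acts as a storage cost. All $o(1)$ terms below are for fixed $\delta$ and bounded family size, and are uniform in the maps.

\begin{lemma}\label{lem:cost}
For every fixed family $\Gc$ and every fixed $t\ge1$,
\begin{align}
\Pr_\omega[\Gc\text{ knows }\omega]&\le\frac{H(Z_{\Gc})}{KB}+\delta+o(1),\label{eq:count}\\
\E_\omega\,c_t(\omega)&\le p+2\delta+o(1).\label{eq:avgcost}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:split}
Fix the maps, the set $\Ic$ and a correct protocol. For every partition of the VMs into $r\le d-1$ groups,
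\[
\Pr_\omega[\,i\in\Ic\text{ and no group knows }\omega\,]=o(1).
\]
\end{lemma}

\begin{lemma}\label{lem:partition}
Let $n\ge1$ and $r_n=\min\{n,\ 3pn/(1-p)+11\}$. There is an integer $t\ge1$, depending only on $n$ and $p$, for which the following holds. Take any monotone property ``knows'' of finite families of i.i.d.\ elements, and define $c_t$ by~\eqref{eq:cost}. Then $n$ i.i.d.\ elements can be partitioned into at most $r_n$ groups, none of which knows, with probability at least
\begin{equation}\label{eq:tangent}
(1-p)^n-n(1-p)^{n-1}(c_t-p).
\end{equation}
\end{lemma}

The lemmas are proved in Appendices~\ref{app:cost}--\ref{app:partition}.

Fix $m\in\{0,\ldots,N\}$ and put $n=N-m$. Call the first $m$ VMs slow and the others fast. For each $\Phi$, replace the map of each slow VM by its restriction to the positions that it reads. The protocol remains correct, and the maps of the fast VMs are still i.i.d. Let $\mathsf S$ be the event that $m\ge1$ and the slow VMs together know $\omega$. By~\eqref{eq:count},
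\[
\Pr[\mathsf S]\le T\sum_{j=1}^m s[j]+\delta+o(1).
\]

Let $\mathsf P$ be the event that the fast VMs can be partitioned into at most $r_n$ groups, none of which knows $\omega$. If $n=0$, this event is certain and we set $r_0=0$. Apply Lemma~\ref{lem:partition} for each $\omega$. Since~\eqref{eq:tangent} is affine in $c_t$, averaging with~\eqref{eq:avgcost} gives
\[
\Pr[\mathsf P]\ge(1-p)^n-2N\delta-o(1).
\]

Suppose that $\mathsf P$ holds and $\mathsf S$ fails. Adding the slow VMs, if any, as one more group gives a partition in which no group knows $\omega$. It has at most $\min\{N,3\rho+12\}\le d-1$ groups. There are at most $N^N$ partitions, so by Lemma~\ref{lem:split} this happens together with $i\in\Ic$ with probability $o(1)$. The loss therefore satisfies
\[
\Pr[i\notin\Ic]\ge(1-p)^{N-m}-T\sum_{j=1}^m s[j]-(2N+1)\delta-o(1).
\]
Letting $K\to\infty$ and then $\delta\to0$ proves the converse. Finally,~\eqref{eq:time} says exactly that the term $m=0$ attains the maximum in~\eqref{eq:main}.

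\subsection{Proof of Theorem~\ref{thm:degree}}

Fix a partition into at most $d-1$ groups of size at most $t=\lceil N/(d-1)\rceil$. Let $h(\omega)$ be the probability that $t$ i.i.d.\ maps know $\omega$. By~\eqref{eq:count}, $\E h\le tp+\delta+o(1)$. Given $\omega$, the groups are independent, so none knows with probability at least $(1-h(\omega))^{d-1}$. Jensen's inequality and Lemma~\ref{lem:split} give~\eqref{eq:alld}.

The upper bound uses the Lagrange code~\cite{lcc} with random evaluation points. Divide the datasets into $\lfloor K/k\rfloor\le M$ batches of size $k$, and drop the remainder. Fix distinct $\beta_1,\ldots,\beta_k\in\F_q$. Let $u_j$ be the vector polynomial of degree less than $k$ whose values at these points are the datasets of batch $j$.

VM $n$ draws a uniform $\alpha_n\in\F_q$, stores every $u_j(\alpha_n)$, and sends $P(\alpha_n)$, where $P(z)=\sum_jf(u_j(z))$. We have $\deg P\le d(k-1)<N$. If the $\alpha_n$ are distinct, the server interpolates $P$ and outputs $\sum_lP(\beta_l)$. Otherwise it takes $\Ic=\emptyset$, which happens with probability at most $\binom N2/q$.

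\section{Extension to Straggler Mitigation}

Following the straggler scheme of~\cite{huang}, suppose that $\Ic$ is fixed first and that its sum must be recoverable after any $\sigma<N$ VMs fail to respond. There is no deadline. Let $g(x)=\Pr[\mathrm{Bin}(N,x)\le\sigma]$, and let $\breve g$ be its lower convex envelope on $[0,1]$.

\begin{theorem}\label{thm:straggler}
If $d\ge N-\sigma+1$, the minimum loss in both classes is $\breve g(p)$, and uncoded storage achieves it.
\end{theorem}

\begin{IEEEproof}
Write $p=\lambda x_1+(1-\lambda)x_2$ with $\breve g(p)=\lambda g(x_1)+(1-\lambda)g(x_2)$. Divide the datasets into two fixed parts of relative sizes $\lambda$ and $1-\lambda$. Each VM stores random fractions $x_1$ and $x_2$ of the two parts. For every $\Vc\subseteq[N]$ with $|\Vc|>\sigma$, each VM in $\Vc$ sends the sum over the datasets stored by exactly $\Vc$. This uses $O(1)$ symbols, and its loss tends to $\breve g(p)$.

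Conversely, given $\omega$, at most $\sigma$ VMs individually know $\omega$ with probability $g(a(\omega))$. In that case, remove $\sigma$ VMs that include them. Lemma~\ref{lem:split}, applied to each set of $N-\sigma$ VMs and its partition into single VMs, shows that the loss is at least $\E g(a)-o(1)\ge\breve g(\E a)-o(1)$. By~\eqref{eq:count}, $\E a\le p+\delta+o(1)$. Since $\breve g$ is continuous and nonincreasing, the result follows.
\end{IEEEproof}

The uniform assignment has loss $g(p)$, so it is optimal exactly where $g$ meets its envelope. For $\sigma\ge1$ and small $p$ it is not optimal, because $g'(0)=0$ while $\breve g(p)\le1-p$.

\begin{thebibliography}{99}
\bibitem{yang} Y.~Yang, M.~Interlandi, P.~Grover, S.~Kar, S.~Amizadeh, and M.~Weimer, ``Coded elastic computing,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{woolsey} N.~Woolsey, R.-R.~Chen, and M.~Ji, ``Coded elastic computing on machines with heterogeneous storage and computation speed,'' \emph{IEEE Trans. Commun.}, 2021.
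\bibitem{ji} M.~Ji, X.~Zhang, and K.~Wan, ``A new design framework for heterogeneous uncoded storage elastic computing,'' in \emph{Proc. WiOpt}, 2022.
\bibitem{huang} W.~Huang, X.~You, K.~Wan, R.~C.~Qiu, and M.~Ji, ``Decentralized uncoded storage elastic computing with heterogeneous computation speeds,'' arXiv:2403.00585, 2024.
\bibitem{mn} M.~A.~Maddah-Ali and U.~Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, 2015.
\bibitem{lcc} Q.~Yu, S.~Li, N.~Raviv, S.~M.~Mousavi Kalan, M.~Soltanolkotabi, and S.~Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security and privacy,'' in \emph{Proc. AISTATS}, 2019.
\bibitem{rrg} M.~Rudow, K.~V.~Rashmi, and V.~Guruswami, ``A locality-based approach for coded computation,'' arXiv:2002.02440, 2020.
\bibitem{bw} K.~Blackwell and M.~Wootters, ``Limitations to computing quadratic functions on Reed--Solomon encoded data,'' arXiv:2505.08000, 2025.
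\bibitem{yma} Q.~Yu, M.~A.~Maddah-Ali, and A.~S.~Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{biw} O.~Barkol, Y.~Ishai, and E.~Weinreb, ``On $d$-multiplicative secret sharing,'' \emph{J. Cryptology}, 2010.
\bibitem{bns} L.~Babai, N.~Nisan, and M.~Szegedy, ``Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs,'' \emph{J. Comput. Syst. Sci.}, 1992.
\bibitem{montanari} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem{finner} H.~Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, 1992.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

Fix $\Jc$ and the maps, so that only $D$ is random. Let $\Kc_{\Gc}$ be the set of indices $i$ for which $\Gc$ knows $(i,D,\Jc)$, and put $X_{\Gc}=(\Kc_{\Gc},D_{\Kc_{\Gc}})$. We claim that
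\begin{equation}\label{eq:describe}
H(X_{\Gc}\mid Z_{\Gc})\le(\delta+o(1))KB,\qquad H(\Kc_{\Gc})=o(KB).
\end{equation}
For linear schemes, $\Kc_{\Gc}$ does not depend on $D$, and $X_{\Gc}$ is determined by $Z_{\Gc}$ and $D_{\Jc}$. For black-box schemes, each index and subfamily has at most $q^{\delta B}$ values of conditional probability at least $q^{-\delta B}$. Given $Z_{\Gc}$, the variable $X_{\Gc}$ thus takes at most $(1+2^{|\Gc|}q^{\delta B})^K$ values. Also $H(\Kc_{\Gc})\le K$ and $B\to\infty$. This proves~\eqref{eq:describe} in both cases.

The data is determined by $X_{\Gc}$ and the datasets outside $\Kc_{\Gc}$. Hence $KB\le H(X_{\Gc})+B(K-\E|\Kc_{\Gc}|)$, that is,
\begin{equation}\label{eq:lower}
B\,\E|\Kc_{\Gc}|\le H(X_{\Gc}).
\end{equation}
Combining~\eqref{eq:describe} and~\eqref{eq:lower}, and averaging over $\Jc$, gives~\eqref{eq:count}.

Now let $\Gc$ consist of $t$ storage maps. Write $\Kc_j$ and $X_j$ for its $j$-th member, and put $\Ac=\bigcup_j\Kc_j\subseteq\Kc_{\Gc}$. By~\eqref{eq:describe} and~\eqref{eq:lower},
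\begin{align*}
H(X_1,\ldots,X_t)&\le B\,\E|\Ac|+o(KB),\\
H(Z_j\mid X_j)&=H(Z_j)+H(X_j\mid Z_j)-H(X_j)\le(p+\delta+o(1))KB-B\,\E|\Kc_j|.
\end{align*}
Substitute these bounds into
\[
B\,\E|\Kc_{\Gc}|\le H(X_{\Gc})\le H(X_1,\ldots,X_t)+\sum_{j=1}^tH(Z_j\mid X_j)+H(X_{\Gc}\mid Z_{\Gc}).
\]
We obtain
\[
\sum_{j=1}^t\E|\Kc_j|+\E|\Kc_{\Gc}\setminus\Ac|\le\big(tp+(t+1)\delta+o(1)\big)K.
\]
Averaged over $\Jc$ and the i.i.d.\ maps, the left side equals $tK\,\E c_t$. This proves~\eqref{eq:avgcost}.

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

Denote the groups by $\Gc_1,\ldots,\Gc_r$.

\subsection{Black-Box Schemes}

Run the protocol with $f=0$. For $j\in[r]$, let $A_j$ be the affine hull of the points evaluated by the VMs in $\Gc_j$. Let $A_0$ be the affine hull of the datasets other than $D_i$.

Suppose that $i\in\Ic$ and that $D_i$ lies in none of $A_0,\ldots,A_r$. Choose affine functions $\ell_j$ that vanish on $A_j$ and satisfy $\ell_j(D_i)=1$. The polynomial $\ell_0\ell_1\cdots\ell_r$ has degree at most $d$ and vanishes at every evaluated point. It therefore produces the same run as $f=0$, with output $0$. Its correct output is $1$, a contradiction. So $i\in\Ic$ implies $D_i\in A_j$ for some $j$.

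We have $\Pr[D_i\in A_0]\le q^{K-B}$. For $j\ge1$, the set $A_j$ has at most $q^Q$ points and is determined by $Z_{\Gc_j}$ and the transcript. Its union over the possible transcripts is a list of at most $2^\Gamma q^Q$ points determined by $Z_{\Gc_j}$. If $\Gc_j$ does not know $\omega$, then the realized $D_i$ has conditional probability less than $q^{-\delta B}$ given $Z_{\Gc_j}$. The probability in the lemma is thus at most
\[
q^{K-B}+r\,2^\Gamma q^{Q-\delta B}=o(1).
\]

\subsection{Linear Schemes}

Let $U_j\subseteq(\F_q^B)^K$ be the kernel of $D\mapsto Z_{\Gc_j}$. Call an index $i$ \emph{hidden given $\Jc$} if $i\in\Ic$ and every $U_j$ contains a vector $v$ with $v_{\Jc}=0$ and $v_i\ne0$. This is exactly the event in the lemma. It is preserved when $\Jc$ shrinks. We first prove the following claim.

\emph{Claim.} If $i_l$ is hidden given $\{i_1,\ldots,i_{l-1}\}$ for each $l\in[L]$, then $L\le2^{2r+1}\Gamma$.

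{\bf Choice of the task.} For each $j$ and $l$, choose a nonzero vector $w_{j,l}$ in the subspace
\[
P_{j,l}=\{v_{i_l}:v\in U_j,\ v_{i_1}=\cdots=v_{i_{l-1}}=0\}.
\]
Symmetric $(r+1)$-linear forms on $\F_q^B$ are the linear functionals on its $(r+1)$-st symmetric power. A product of nonzero vectors in the symmetric algebra is nonzero. Hence, for each $l$, a uniformly random symmetric form $\tau$ satisfies
\begin{equation}\label{eq:good}
\tau(w_{1,l},\ldots,w_{r,l},\cdot)\ne0
\end{equation}
with probability at least $1-1/q\ge1/2$. Fix $\tau$ for which~\eqref{eq:good} holds for at least $L/2$ values of $l$. Since the characteristic exceeds $d\ge r+1$, we may take
\[
f(x)=\frac{\tau(x,\ldots,x)}{(r+1)!},\qquad F(D)=\sum_{i\in\Ic}f(D_i).
\]

{\bf Consequence of the protocol.} Some transcript has probability at least $2^{-\Gamma}$ under uniform $D$. Its indicator is a product $\prod_{j=1}^r\chi_j(D)$, where $\chi_j$ takes values in $\{0,1\}$ and is invariant under translation by $U_j$. The function $F$ is constant on this transcript. For a nontrivial additive character $\psi$ of $\F_q$, it follows that
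\[
\Big|\E_D\,\psi(F(D))\prod_{j=1}^r\chi_j(D)\Big|\ge2^{-\Gamma}.
\]
For any complex function $G$ and any $U_j$-invariant $\chi$ with $|\chi|\le1$, the Cauchy--Schwarz inequality gives
\[
|\E_D\,G(D)\chi(D)|^2\le\E_D\big|\E_{v\in U_j}G(D+v)\big|^2=\E_{v\in U_j}\E_D\,G(D+v)\overline{G(D)}.
\]
Apply this for $j=1,\ldots,r$, using Jensen's inequality between steps. Each step removes one factor, and each remaining factor stays bounded and invariant under its own subspace. For independent uniform $v^j\in U_j$, we obtain
\[
2^{-2^r\Gamma}\le\E_{v^1,\ldots,v^r}\E_D\,\psi\big(\Delta_{v^1}\cdots\Delta_{v^r}F(D)\big).
\]
The iterated difference equals $\sum_{i\in\Ic}\tau(v^1_i,\ldots,v^r_i,D_i)$ plus a term that does not depend on $D$. The inner expectation vanishes unless this linear part is zero. Thus
\begin{equation}\label{eq:bias}
2^{-2^r\Gamma}\le\Pr\big[\tau(v^1_i,\ldots,v^r_i,\cdot)=0\text{ for all }i\in\Ic\big].
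\end{equation}

{\bf Bound on the probability.} Reveal the blocks $i_1,i_2,\ldots$ of all the $v^j$ in order. Given the earlier blocks, the vectors $v^j_{i_l}$ are independent and uniform on cosets of $P_{j,l}$. Adding $\lambda_jw_{j,l}$, with independent uniform $\lambda_j\in\F_q$, does not change their distribution.

If~\eqref{eq:good} holds, choose $x$ with $\tau(w_{1,l},\ldots,w_{r,l},x)\ne0$. Then
\[
\tau(v^1_{i_l}+\lambda_1w_{1,l},\ldots,v^r_{i_l}+\lambda_rw_{r,l},x)
\]
is affine in each $\lambda_j$, and the coefficient of $\lambda_1\cdots\lambda_r$ is nonzero. By induction on $r$, it is nonzero with probability at least $(1-1/q)^r\ge2^{-r}$. The right side of~\eqref{eq:bias} is therefore at most $(1-2^{-r})^{L/2}$, which proves the claim.

{\bf Averaging over $\Jc$.} Let $\pi$ be a uniform permutation of $[K]$. Let $e_l$ be the probability that $\pi_l$ is hidden given $\{\pi_1,\ldots,\pi_{l-1}\}$. The indices for which this happens form a sequence as in the claim, so $\sum_le_l\le2^{2r+1}\Gamma$. By symmetry and monotonicity in $\Jc$, the sequence $e_l$ is nonincreasing. No index in $\Jc$ is hidden given $\Jc$. The probability in the lemma is thus at most
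\[
e_{\lceil\delta K\rceil+1}\le\frac{2^{2r+1}\Gamma}{\delta K}=o(1).
\]

\section{Proof of Lemma~\ref{lem:partition}}\label{app:partition}

Call a family \emph{$r$-splittable} if it can be partitioned into at most $r$ groups, none of which knows. This property passes to subfamilies. The expression~\eqref{eq:tangent} is the tangent at $p$ to the convex function $c\mapsto(1-c)^n$. It is nonpositive for
\[
c_t\ge c^*:=p+\frac{1-p}{n}.
\]
It therefore suffices to prove the lower bound $(1-c_t)^n$ whenever $c_t<c^*$. Put $\rho_n=pn/(1-p)$.

If $n\le3\rho_n+11$, take $t=1$. Then $c_1=a$, and the partition into single elements works with probability $(1-a)^n$.

Otherwise $n>3pn+3$, so $c^*<1/3$. Set
\[
u=\frac{c^*}{1-c^*}<\frac12,\qquad t=1+\Big\lfloor\frac1{2u}\Big\rfloor\ge2,\qquad\nu=\Big\lceil\frac n{4t}\Big\rceil.
\]
The identity $1-c^*=(1-p)(1-1/n)$ gives $nu=\rho_n+1+u$. Since $t>1/(2u)$,
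\begin{equation}\label{eq:groups}
6\nu<3nu+6<3\rho_n+11=r_n.
\end{equation}
Write $c=c_t$ and assume $c<c^*$.

{\bf Step 1: Splitting $4t$ elements.} Take an infinite i.i.d.\ sequence in which each element is conditioned not to know by itself. Let $b$ be the probability that $t$ such elements together know, so that
\begin{equation}\label{eq:cb}
c=a+(1-a)^tb/t.
\end{equation}
A \emph{trial} reads fresh elements one at a time. It stops with failure as soon as the elements read in this trial know. It stops with success if it has read $t$ elements that do not know. Successive trials are independent, and each fails with probability $b$.

A successful trial is $1$-splittable. A failed trial is $2$-splittable, by separating its last element from the others. If at most one failure precedes the fourth success, the first $4t$ elements are $6$-splittable. This has probability
\begin{equation}\label{eq:trial}
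(1-b)^4(1+4b).
\end{equation}

{\bf Step 2: Comparison with the cost.} Put $\xi=(c-a)/(1-c)\ge0$, so that $1+\xi=(1-a)/(1-c)$. By Bernoulli's inequality, $(1-a)^{t-1}\ge1-(t-1)a/(1-a)$. Hence
\[
(1+\xi)(1-a)^{t-1}\ge1+\xi-\frac{(t-1)a}{1-c}=1+t\xi-\frac{(t-1)c}{1-c}\ge\frac12+t\xi,
\]
where the last step uses $(t-1)u\le1/2$. By~\eqref{eq:cb},
\[
b=\frac{t\xi}{(1+\xi)(1-a)^{t-1}}\le\frac{t\xi}{1/2+t\xi}.
\]
Thus $b<1$, and $w=b/(1-b)$ satisfies $w\le2t\xi$. As $t\ge2$,
\begin{equation}\label{eq:xi}
(1+\xi)^{4t}\ge\Big(1+\frac w{2t}\Big)^{4t}\ge\Big(1+\frac w4\Big)^8.
\end{equation}
Expanding and discarding the nonnegative terms of degree above five gives
\begin{align*}
(1+5w)\Big(1+\frac w4\Big)^8-(1+w)^5
&\ge2w+\tfrac74w^2-\tfrac38w^3-\tfrac{45}{128}w^4+\tfrac{27}{64}w^5\\
&\ge\tfrac38w^2(1-w)^2(1+w)\ge0.
\end{align*}
The probability~\eqref{eq:trial} equals $(1+5w)/(1+w)^5$. By the last display and~\eqref{eq:xi}, it is at least $(1+\xi)^{-4t}$. Removing the conditioning, we find that $4t$ i.i.d.\ elements are $6$-splittable with probability at least
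\[
(1-a)^{4t}(1+\xi)^{-4t}=(1-c)^{4t}.
\]

{\bf Step 3: Passing to $n$ elements.} Take $n_0=4t\nu\ge n$ elements and divide them into $\nu$ independent blocks. They are $6\nu$-splittable with probability at least $(1-c)^{n_0}$.

We use the following case of Finner's inequality~\cite{finner}. If events $E_1,\ldots,E_{n_0}$ are functions of independent variables, and each variable is used by at most $n$ events, then $\Pr[\bigcap_jE_j]\le\prod_j\Pr[E_j]^{1/n}$.

Arrange the $n_0$ elements on a cycle. Let $E_j$ be the event that the $n$ consecutive elements starting at position $j$ are $6\nu$-splittable. If the whole family is $6\nu$-splittable, every $E_j$ holds. Therefore
\[
(1-c)^{n_0}\le\Pr[E_1]^{n_0/n},
\]
so $\Pr[E_1]\ge(1-c)^n$. Together with~\eqref{eq:groups}, this proves the lemma.

\end{document}
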